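# How Far Can the Grid Scheme for Standard Quadratic Optimization Be Accelerated? An Explicit Bound via Binary Quadratic Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bomze and de Klerk showed that a quadratic form in $n$ variables can be minimized over the simplex to relative accuracy $\epsilon$ with $O(n^{\lceil1/\epsilon\rceil})$ function evaluations. We bound how much of this exponent any algorithm can save. For every fixed $\epsilon<1/2$, an algorithm with accuracy $\epsilon$ and running time $O(n^a)$, $a\ge2$, yields an exact algorithm with running time $O(2^{1.93\,aN/\lceil1/\epsilon\rceil})$ for binary quadratic programs with $N$ variables and polynomially bounded integer coefficients. These include Max-Cut. Hence, if such programs require time $2^{(2/3-o(1))N}$, then $a>0.345\lceil1/\epsilon\rceil$. If Williams' algorithm for them has the optimal exponent, then the best exponent for the simplex problem is determined to within a factor 1.93 as $\epsilon\to0$. The reduction is elementary and does not use the PCP theorem.

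**Key words:** Approximation algorithms; Fine-grained complexity; Fountain codes; Max-Cut; Stability number; Standard quadratic optimization

## 1. Introduction

Let $Q$ be a symmetric $n\times n$ matrix, and let $\Delta=\{\mathbf x\in\mathbb R^n_+:\sum_i x_i=1\}$. The standard quadratic optimization problem (standard QP) asks for the first of the two numbers

$$p^*=\min_{\mathbf x\in\Delta}\mathbf x^\top Q\mathbf x,\qquad \bar p=\max_{\mathbf x\in\Delta}\mathbf x^\top Q\mathbf x .$$

Throughout, $I_n$ is the identity matrix, $\mathbf e_i$ is a standard basis vector, $[L]=\{1,\dots,L\}$, and $\log$ has base two.

The problem is NP-hard, but Bomze and de Klerk [3] gave a polynomial-time approximation scheme for it. Level $r\ge0$ of their scheme provides two values: the minimum $p_{\Delta(r)}$ over the grid with denominator $r+2$, and a linear programming bound $p^{(r)}_{\mathcal C}$. Both take $O(n^{r+2})$ operations to compute, and by [3, Theorem 3.2],

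$$0\le p_{\Delta(r)}-p^*\le\frac{\bar p-p^*}{r+2},\qquad 0\le p^*-p^{(r)}_{\mathcal C}\le\frac{\bar p-p^*}{r+1}. \tag{1}$$

The scheme has since been extended to polynomials of fixed degree [6], and its error has been analyzed more finely for fixed $Q$ [7].

We ask what it costs to improve either guarantee in (1). Passing to the next level costs $O(n^{r+3})$. We show that any algorithm which improves either guarantee by any constant, in time $O(n^a)$ with $a\ge2$, satisfies

$$a\ \ge\ \frac{\beta}{1.93}\,(r+3). \tag{2}$$

Here $\beta$ is the exponent of exact binary quadratic programming, defined below. Inequality (2) is unconditional and holds at each fixed level. To obtain a numerical lower bound from it, one needs a hypothesis on $\beta$.

To our knowledge, the best bound with an explicit constant that follows from published work grows only like $\beta\sqrt r$. Bounds of linear or nearly linear order follow from inapproximability results for cliques, but their constants are unspecified. Section 4 gives the details.

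The idea is to describe a binary vector by many short integer sketches, any $r+3$ of which determine it by an *integer linear* formula. An integer vector is binary exactly when it satisfies one quadratic equation. Quadratic equations, in turn, can be checked on pairs of sketches.

### 1.1. PRELIMINARIES; EXPONENTS

Algorithms are deterministic and run on a random access machine. The proofs also apply if bounded-error randomization is allowed for all problems considered.

For a polynomial $g$ of degree at most two with integer coefficients in $N$ variables, the *binary quadratic program* is

$$\min\{g(\mathbf z):\mathbf z\in\{0,1\}^N\}. \tag{3}$$

It contains Max-Cut, Max-2-SAT and the maximum stable set problem. We write $\mathrm{poly}$ for a factor bounded by a polynomial in $N$ and the largest absolute value of a coefficient of $g$. This polynomial may depend on parameters that have been fixed.

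DEFINITION 1.1. The exponent $\beta$ is the infimum of all $b\ge0$ such that (3) can be solved in time $2^{bN}\mathrm{poly}$.

Williams [17] proved that $\beta\le\omega/3$, where $\omega\ge2$ is the exponent of matrix multiplication. We know of no better bound. In particular, $\beta<2/3$ is beyond the reach of his algorithm even if $\omega=2$. In the other direction, the Exponential Time Hypothesis (ETH) implies $\beta>0$ [11].

DEFINITION 1.2. Let $\epsilon_-,\epsilon_+\ge0$. A number $\psi$ has *accuracy* $(\epsilon_-,\epsilon_+)$ for $Q$ if

$$-\epsilon_-(\bar p-p^*)\le\psi-p^*\le\epsilon_+(\bar p-p^*).$$

By (1), convex combinations of $p_{\Delta(r)}$ and $p_{\mathcal C}^{(r)}$ attain every accuracy with

$$(r+1)\epsilon_-+(r+2)\epsilon_+=1. \tag{4}$$

Our bound applies to every accuracy strictly below this line.

### 1.2. STANDARD QUADRATIC OPTIMIZATION AND STABLE SETS

Let $G$ be a graph with adjacency matrix $A_G$ and stability number $\alpha(G)$. For $Q=I_n+A_G$, the theorem of Motzkin and Straus [14] gives

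$$p^*=1/\alpha(G),\qquad\text{while}\qquad\bar p=1. \tag{5}$$

All our hard instances have this form.

## 2. Linear sketches of binary vectors

Let $H_d$ be the entropy, in bits, of the binomial distribution with parameters $d$ and $1/2$. The constant in our results is

$$\kappa=\sum_{d\ge2}\frac{H_d}{d(d-1)}.$$

LEMMA 2.1. *One has $\kappa<1.93$.*

*Proof.* From $H_d=d-2^{-d}\sum_i\binom di\log\binom di$, the values $H_2,\dots,H_8$ are at most

$$1.5,\quad1.812,\quad2.031,\quad2.199,\quad2.334,\quad2.447,\quad2.545.$$

These terms contribute less than $1.513$ to $\kappa$.

An integer random variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$. To see this, add an independent uniform variable on $[0,1]$ and compare with a Gaussian. Thus $H_d\le\frac12\log(\frac{\pi e}2(d+\frac13))$. Since $1/(d(d-1))=\int_{d-1}^du^{-2}\,du$, the terms with $d\ge9$ contribute at most

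$$\int_8^\infty\frac{\log\big(\frac{\pi e}2(u+\frac43)\big)}{2u^2}\,du=\frac1{16}\log\frac{14\pi e}3+\frac38\log\frac76<0.416.\qquad\square$$

### 2.1. RECOVERY BY SUBSTITUTION

A sketch of $\mathbf z$ will be a list of sums $\sum_{i\in F}z_i$, where $F$ runs through the edges of a hypergraph on $[L]$.

The *closure* of a hypergraph is the smallest set $K\subseteq[L]$ such that no edge has exactly one element outside $K$. One obtains it from the empty set by repeatedly adding the only missing element of an edge. If $i$ is added by means of $F$, then $\mathbf e_i$ is the incidence vector of $F$ minus the unit vectors of some elements added earlier. By induction,

$$\text{for }i\in K,\ \mathbf e_i\text{ is an integer combination of incidence vectors of edges.} \tag{6}$$

Fix $\gamma,\delta\in(0,1)$, and choose $D\ge2$ such that

$$\sum_{i=1}^{D-1}\frac{u^i}i\ \ge\ -\ln(1-u)-\frac\gamma2\qquad\text{for }0\le u\le1-\delta. \tag{7}$$

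Put $\lambda_1=\gamma$ and $\lambda_d=1/(d(d-1))$ for $2\le d\le D$. For $c>0$, let $\mathcal H(c)$ be the following random hypergraph on $[L]$. Each set of size $d$, $1\le d\le D$, occurs as an edge with a Poisson multiplicity of mean $c\lambda_dL/\binom Ld$, independently of the other sets.

These weights are essentially the soliton distribution of Luby's fountain codes [13], which we use over the integers instead of modulo two. The next lemma is a known property of such weights; see Darling and Norris [5]. We include a short proof.

LEMMA 2.2. *The closure $K$ of $\mathcal H(1)$ satisfies $|K|>(1-\delta)L$ with probability tending to one as $L\to\infty$.*

*Proof.* Fix a positive integer $m$ and a set $J\subseteq[L]$ of size $m$. Let $K'$ be the closure of the hypergraph formed by the edges disjoint from $J$.

Suppose that $K\cap J=\emptyset$. Every edge used to build $K$ lies in $K$, so $K=K'$. Moreover, there is no edge $\{j\}\cup F$ with $j\in J$ and $F\subseteq K'$.

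The edges meeting $J$ are independent of $K'$. Given $K'$ with $|K'|=s$, the number of edges of the form just described is therefore Poisson with mean $m\Lambda_L(s)$, where

$$\Lambda_L(s)=\sum_{d=1}^Dd\lambda_d\frac{\binom s{d-1}}{\binom{L-1}{d-1}}=\gamma+\sum_{i=1}^{D-1}\frac{(s/L)^i}i+o(1)$$

uniformly in $s$.

By symmetry, $K$ is a uniformly random $s$-set given that $|K|=s$. Hence

$$\Pr(|K|=s)\,\frac{\binom{L-s}m}{\binom Lm}=\Pr(|K|=s,\ K\cap J=\emptyset)\le\Pr(|K'|=s)\exp(-m\Lambda_L(s)).$$

Let $s\le(1-\delta)L$. The ratio of binomial coefficients is $(1+o(1))(1-s/L)^m$. By (7), the exponential is at most $(1+o(1))(1-s/L)^m\exp(-\gamma m/2)$. Both estimates are uniform in $s$. Dividing and summing over $s$ gives

$$\limsup_{L\to\infty}\Pr\big(|K|\le(1-\delta)L\big)\le\exp(-\gamma m/2).$$

Since $m$ was arbitrary, the assertion follows. □

### 2.2. SKETCHES WITH FEW VALUES

We now distribute the edges over $t$ sketches so that any $k$ of them suffice for recovery. The essential point is that the exponent in (c) below does not depend on $t$.

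THEOREM 2.1. *Let $2\le k\le t$ and $0<\eta<1$. For all sufficiently large $L$ there are a set $\mathcal T\subseteq\{0,1\}^L$ and zero-one matrices $A_1,\dots,A_t$, each with $L$ columns, such that:*

*(a) for every $k$-set $S\subseteq[t]$ there are integer matrices $R_{S,j}$ with $\sum_{j\in S}R_{S,j}A_j=I_L$;*

*(b) $|\mathcal T|\ge2^{L-1}$;*

*(c) for every $j$, the set $A_j\mathcal T=\{A_j\mathbf z:\mathbf z\in\mathcal T\}$ has at most $2^{(\kappa/k+\eta)L}$ elements.*

*Proof.* Put $\gamma=\eta/2$ and $\delta=\gamma/\binom tk$. Let $\mathcal H_1,\dots,\mathcal H_t$ be independent copies of $\mathcal H(1/k)$. Let $B_j$ be the matrix whose rows are the incidence vectors of the edges of $\mathcal H_j$, listed with multiplicity.

For each $k$-set $S$, the union of the $\mathcal H_j$ with $j\in S$ is distributed as $\mathcal H(1)$. Let $K_S$ be its closure, and put

$$U=\bigcup_S\big([L]\setminus K_S\big).$$

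By Lemma 2.2, $|U|\le\gamma L$ with probability tending to one. Form $A_j$ by appending to $B_j$ the rows $\mathbf e_i^\top$ for $i\in U$. By (6), every unit vector is an integer combination of rows of the matrices $A_j$ with $j\in S$. This proves (a).

Next put $\ell_d(i)=-\log\big(\binom di2^{-d}\big)$, which lies in $[0,d]$ for $0\le i\le d$. For an integer vector $\mathbf y$ indexed by the rows $F$ of $B_j$, with $0\le y_F\le|F|$, define

$$\ell(\mathbf y)=\sum_F\ell_{|F|}(y_F).$$

The numbers $2^{-\ell(\mathbf y)}$ sum to one. So for any $T$, at most $2^T$ such vectors satisfy $\ell(\mathbf y)\le T$. Define

$$\mathcal T=\{\mathbf z\in\{0,1\}^L:\ \ell(B_j\mathbf z)\le(\kappa/k+\gamma)L\ \text{ for all }j\in[t]\}.$$

Then $|A_j\mathcal T|\le2^{(\kappa/k+\gamma)L+|U|}$, which gives (c) whenever $|U|\le\gamma L$.

For (b), fix a binary vector $\mathbf z$ whose number of ones differs from $L/2$ by at most $L^{2/3}$. The sum of its entries over a random $d$-set tends in distribution to the binomial law, uniformly in such $\mathbf z$. Since $H_1=1$ and $k\ge2$,

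$$\mathbb E\,\ell(B_j\mathbf z)=\frac Lk\sum_{d=1}^D\lambda_d\big(H_d+o(1)\big)\le\Big(\frac\kappa k+\frac\gamma2+o(1)\Big)L.$$

The variable $\ell(B_j\mathbf z)$ is a linear combination of independent Poisson variables, with coefficients in $[0,D]$. Their means sum to $O(L)$, so its variance is $O(L)$. Chebyshev's inequality now gives $\Pr(\mathbf z\in\mathcal T)\to1$ uniformly.

All but $o(2^L)$ binary vectors are of the kind considered. Thus the expected size of $\{0,1\}^L\setminus\mathcal T$ is $o(2^L)$, and (b) holds with probability tending to one. For large $L$, some outcome therefore has all three properties. □

## 3. Hardness results

We first use the sketches to create an arbitrarily large gap in the stability number, and then pass to standard QPs.

### 3.1. FROM A QUADRATIC EQUATION TO A GAP

Several ingredients of the next proof come from earlier work:

- Guessing the contribution of each pair of blocks to a quadratic function is Williams' device [17].
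- Merging many integer conditions into one quadratic condition is in the spirit of the squaring trick of Abboud, Lewi and Williams [1].
- Conflict graphs on partial views go back to Feige et al. [8], and Lin [12] used encoded witnesses to create gaps for parameterized clique problems.

The new step is to combine these with Theorem 2.1, so that every $k$ views verify the whole equation by themselves.

THEOREM 3.1. *Fix $2\le k\le t$ and $0<\eta<1$. There is an algorithm which, given an integer polynomial $g$ of degree at most two in $N$ variables, lists at most $2^{\eta N}\mathrm{poly}$ graphs with the following properties.*

*(a) Each graph has at most $n_0=O(2^{(\kappa/k+\eta)N})$ vertices and is constructed in time $n_0^2\,\mathrm{poly}$.*

*(b) If $g$ has a zero in $\{0,1\}^N$, then some listed graph has $\alpha(G)\ge t$.*

*(c) If $g$ has no zero in $\{0,1\}^N$, then every listed graph has $\alpha(G)\le k-1$.*

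*Proof.* Take $L$, $\mathcal T$, $A_j$ and $R_{S,j}$ from Theorem 2.1, with $L$ so large that $\log(L+1)\le\eta L$.

Write $\oplus$ for coordinatewise addition modulo two. By Theorem 2.1(b), $L+1$ independent random translates $\mathcal T\oplus\sigma$ miss a given point with probability at most $2^{-L-1}$. So there is a set $\Sigma$ of at most $L+1$ vectors whose translates of $\mathcal T$ cover $\{0,1\}^L$. All these objects depend only on $k,t,\eta$, and they are built into the algorithm.

After adding fewer than $L$ unused variables, we may assume $N=mL$. Let $\hat A_j$ and $\hat R_{S,j}$ be block diagonal, with $m$ copies of $A_j$ and $R_{S,j}$, respectively. Put $Y_j=(A_j\mathcal T)^m$. Then

$$\sum_{j\in S}\hat R_{S,j}\hat A_j=I_N,\qquad|Y_j|\le2^{(\kappa/k+\eta)N}. \tag{8}$$

*Construction.* For $\sigma\in\Sigma^m$ consider the two integer polynomials

$$f^1(\mathbf z)=g(\mathbf z\oplus\sigma),\qquad f^2(\mathbf z)=\sum_{i=1}^Nz_i(z_i-1).$$

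In $f^1$, the notation means that $1-z_i$ is substituted for $z_i$ whenever $\sigma_i=1$.

For $\nu\in\{1,2\}$ and a $k$-set $S\subseteq[t]$, substitute $\mathbf z=\sum_{j\in S}\hat R_{S,j}\mathbf y_j$ in $f^\nu$. Each resulting monomial involves at most two of the vectors $\mathbf y_j$. As $k\ge2$, we can assign it to a pair in $S$ that contains the indices involved. This gives an identity

$$f^\nu\Big(\sum_{j\in S}\hat R_{S,j}\mathbf y_j\Big)=\sum_{i,j\in S,\ i<j}f^\nu_{S,ij}(\mathbf y_i,\mathbf y_j), \tag{9}$$

in which the $f^\nu_{S,ij}$ are integer polynomials of degree at most two.

A vector in $Y_j$ has $O(N)$ entries, all between $0$ and $L$, and the entries of $\hat R_{S,j}$ are bounded by a constant. Hence there is an integer $W=\mathrm{poly}$ such that $|f^\nu_{S,ij}|\le W$ on $Y_i\times Y_j$ for all indices and all $\sigma$.

By a *table* we mean an array $\theta=(\theta^\nu_{S,ij})$ of integers in $[-W,W]$ such that

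$$\sum_{i,j\in S,\ i<j}\theta^\nu_{S,ij}=0\qquad\text{for all }\nu\text{ and }S. \tag{10}$$

A table has $k(k-1)\binom tk$ entries, which is a constant. So there are only $\mathrm{poly}$ tables.

For each $\sigma$ and $\theta$ we list a graph $G_{\sigma,\theta}$. Its vertices are the pairs $(j,\mathbf y)$ with $j\in[t]$ and $\mathbf y\in Y_j$. Distinct vertices with the same index $j$ are adjacent. For $i<j$, the vertices $(i,\mathbf y)$ and $(j,\mathbf y')$ are *nonadjacent* exactly when

$$f^\nu_{S,ij}(\mathbf y,\mathbf y')=\theta^\nu_{S,ij}\qquad\text{for }\nu=1,2\text{ and all }k\text{-sets }S\supseteq\{i,j\}. \tag{11}$$

There are at most $(L+1)^m\mathrm{poly}\le2^{\eta N}\mathrm{poly}$ graphs. Each adjacency is decided in time $\mathrm{poly}$, so (a) follows from (8).

*Proof of (b).* By the choice of $\Sigma$, a binary zero of $g$ can be written as $\mathbf z\oplus\sigma$ with $\mathbf z\in\mathcal T^m$ and $\sigma\in\Sigma^m$. Put

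$$\mathbf y_j=\hat A_j\mathbf z\in Y_j,\qquad\theta^\nu_{S,ij}=f^\nu_{S,ij}(\mathbf y_i,\mathbf y_j).$$

By (8) and (9), the sum in (10) equals $f^\nu(\mathbf z)=0$. Thus $\theta$ is a table. By (11), the $t$ vertices $(j,\mathbf y_j)$ form a stable set in $G_{\sigma,\theta}$.

*Proof of (c).* Suppose that $G_{\sigma,\theta}$ has a stable set of size $k$. Its vertices have distinct indices, so it equals $\{(j,\mathbf y_j):j\in S\}$ for some $k$-set $S$. Put

$$\mathbf z=\sum_{j\in S}\hat R_{S,j}\mathbf y_j.$$

This is an integer vector, whether or not the $\mathbf y_j$ are sketches of a common vector. By (9), (10) and (11), we have $f^1(\mathbf z)=f^2(\mathbf z)=0$. At an integer point every term of $f^2$ is nonnegative, so $\mathbf z\in\{0,1\}^N$. Hence $\mathbf z\oplus\sigma$ is a binary zero of $g$. □

COROLLARY 3.1. *Fix $2\le k\le t$ and $a\ge2$. If $n$-vertex graphs with $\alpha(G)\ge t$ can be distinguished from those with $\alpha(G)\le k-1$ in time $O(n^a)$, then $\beta\le\kappa a/k$.*

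*Proof.* The optimum of (3) is an integer of absolute value at most $\mathrm{poly}$. For each candidate value $v$, apply Theorem 3.1 to $g-v$ and run the assumed algorithm on every listed graph. Stop any run that exceeds its time bound.

By (b) and (c), the answer "$\alpha(G)\ge t$" occurs at least once if and only if $g$ takes the value $v$ on $\{0,1\}^N$. The total time is $2^{(\eta+a(\kappa/k+\eta))N}\mathrm{poly}$, and $\eta>0$ is arbitrary. □

### 3.2. THE COST OF IMPROVING ON LEVEL $r$

THEOREM 3.2. *Fix an integer $r\ge0$, a number $a\ge2$, and $\epsilon_-,\epsilon_+\ge0$ with*

$$(r+1)\epsilon_-+(r+2)\epsilon_+<1. \tag{12}$$

*Suppose that a value of accuracy $(\epsilon_-,\epsilon_+)$ can be computed in time $O(n^a)$ for every symmetric zero-one matrix $Q$ with unit diagonal. Then*

$$a\ \ge\ \frac\beta\kappa\,(r+3).$$

*Proof.* By (12), we can fix an integer $t\ge r+3$ and a rational number $\tau$ with

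$$\frac1t+\epsilon_+<\tau<\frac{1-(r+1)\epsilon_-}{r+2}.$$

Given a graph $G$, compute a value $\psi$ of accuracy $(\epsilon_-,\epsilon_+)$ for $Q=I_n+A_G$, and use (5).

If $\alpha(G)\ge t$, then $\psi\le1/t+\epsilon_+<\tau$. If $\alpha(G)\le r+2$, then $p^*\ge1/(r+2)$, and so

$$\psi\ \ge\ p^*-\epsilon_-(1-p^*)\ \ge\ \frac{1-(r+1)\epsilon_-}{r+2}\ >\ \tau.$$

Now apply Corollary 3.1 with $k=r+3$. □

Together with Lemma 2.1, this proves (2). The case $\epsilon_-=0$ covers algorithms that return feasible points. The case $\epsilon_+=0$ covers lower bounds on $p^*$, whether they come from a conic relaxation or from any other computation.

## 4. Comparison with known results

### 4.1. THE EXPONENT OF AN IMPLEMENTABLE APPROXIMATION

Consider the task of finding, for rational $Q$, a point $\mathbf x\in\Delta$ with

$$\mathbf x^\top Q\mathbf x-p^*\le\epsilon(\bar p-p^*).$$

Let $a^*(\epsilon)$ be the infimum of all $a\ge2$ for which this can be done in time $O(n^a)$, up to a polynomial factor in the bit length of an entry.

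To judge our lower bound, we need an upper bound that allows for fast matrix multiplication. The following one is a routine application of the method of Nešetřil and Poljak [15] to (1), and we do not claim it as new.

LEMMA 4.1. *For $0<\epsilon<1/2$ one has $a^*(\epsilon)\le\omega/(3\epsilon)+\omega$.*

*Proof.* Put $m=\lfloor1/(3\epsilon)\rfloor+1$, and choose a rational $\delta>0$ with $1/(3m)+\delta\le\epsilon$. Let $q$ be the smallest entry of $Q$ and $q+\rho$ the largest. We may assume $\rho>0$.

Evaluating the form at $\mathbf e_i$ and $(\mathbf e_i+\mathbf e_j)/2$ shows that every entry lies in $[2p^*-\bar p,\,2\bar p-p^*]$. Hence $\rho\le3(\bar p-p^*)$.

Put $Q'_{ij}=\lfloor3(Q_{ij}-q)/(\delta\rho)\rfloor$, and let $\mathbf x$ minimize the form of $Q'$ on the grid with denominator $3m$. Then $\mathbf x^\top Q\mathbf x\le p_{\Delta(3m-2)}+\delta\rho/3$. By (1), $\mathbf x$ has the required accuracy.

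Every grid point is $(\mathbf u+\mathbf v+\mathbf w)/(3m)$ for three nonnegative integer vectors, each with coordinate sum $m$. Its value for $Q'$ is proportional to

$$\phi(\mathbf u,\mathbf v)+\phi(\mathbf v,\mathbf w)+\phi(\mathbf w,\mathbf u),\qquad\text{where }\ \phi(\mathbf u,\mathbf v)=\mathbf u^\top Q'\mathbf u+2\mathbf u^\top Q'\mathbf v.$$

The function $\phi$ takes a bounded number of values. For each triple of values, one Boolean matrix product of order $O(n^m)$ suffices to find vectors attaining it, if there are any. Thus $a^*(\epsilon)\le\omega m$. □

THEOREM 4.1. *For every $0<\epsilon<1/2$,*

$$\frac\beta\kappa\Big\lceil\frac1\epsilon\Big\rceil\ \le\ a^*(\epsilon)\ \le\ \min\Big\{\Big\lceil\frac1\epsilon\Big\rceil,\ \frac\omega{3\epsilon}+\omega\Big\}.$$

*In particular:*

*(a) if $\beta>0$, then $a^*(\epsilon)=\Theta(1/\epsilon)$;*

*(b) if $\beta\ge2/3$, then $a^*(\epsilon)>0.345\lceil1/\epsilon\rceil$;*

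*(c) if $\beta=\omega/3$, then*

$$\frac1{1.93}\cdot\frac\omega3\ <\ \liminf_{\epsilon\to0}\epsilon\,a^*(\epsilon)\ \le\ \limsup_{\epsilon\to0}\epsilon\,a^*(\epsilon)\ \le\ \frac\omega3.$$

*Proof.* For the lower bound, apply Theorem 3.2 with $r=\lceil1/\epsilon\rceil-3$, $\epsilon_-=0$ and $\epsilon_+=\epsilon$. The upper bounds come from (1) and Lemma 4.1. Statements (a)–(c) follow with Lemma 2.1. □

Improvements of $\omega$, such as the bound $9/4$ announced in [16], move both sides of (c) and leave their ratio unchanged.

### 4.2. EARLIER BOUNDS VIA THE STABILITY NUMBER

The reduction in [17], used with $j$ blocks, shows that distinguishing $\alpha(G)=j$ from $\alpha(G)<j$ requires exponent at least $\beta j$. By (5), this corresponds to a relative gap of $1/(j-1)^2$. One obtains

$$a^*(\epsilon)\ge\beta\lceil\epsilon^{-1/2}\rceil. \tag{13}$$

This is the explicit bound mentioned in the introduction. If $\beta>0$, Theorem 4.1 improves on it for every $\epsilon<1/5$.

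The closest asymptotic results concern the approximation of cliques. Chalermsook et al. [4] proved that the problem in Corollary 3.1 requires exponent $\Omega(k)$. They assume Gap-ETH, a strengthening of ETH which already postulates hardness of approximation. Under ETH, Guruswami et al. [10] obtained exponent $k^{1-o(1)}$ for constant gaps, and Bafna, Karthik and Minzer [2] improved this to $k/\mathrm{polylog}\,k$. Through (5), these results give bounds of the same orders in $1/\epsilon$. For a different gap problem, parameterized decoding, a tight order under ETH was obtained in [9].

These clique results do not provide a numerical exponent at a given accuracy. Corollary 3.1 starts from an exact problem and holds for every fixed $k$. Compared with the exact case $t=k$, it loses only the factor $\kappa$, however large the gap $t/k$ is.

## 5. Examples

EXAMPLE 5.1. The mechanism of Theorem 3.1 is already visible for $k=2$, $t=3$ and $L=2$. Take $\mathcal T=\{0,1\}^2$ and the sketches $z_1$, $z_2$ and $z_1+z_2$. Any two of them recover $(z_1,z_2)$ by an integer linear formula. The resulting graphs have $O(3^{N/2})$ vertices. If $g$ has a binary zero, one of them has stability number three. Otherwise all of them are complete.

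EXAMPLE 5.2. Assume $\beta\ge2/3$. The table compares the exponent of the grid scheme with the two lower bounds on $a^*(\epsilon)$, rounded down.

| $\epsilon$ | Grid scheme [3] | Bound (13) | Theorem 4.1 |
|---|---|---|---|
| $1/6$ | 6 | 2 | 2.07 |
| $1/10$ | 10 | 2.66 | 3.45 |
| $1/20$ | 20 | 3.33 | 6.90 |
| $1/100$ | 100 | 6.66 | 34.5 |

The bounds can also be read without any hypothesis. For instance, an $O(n^{30})$ algorithm for standard QPs with relative error one percent would solve Max-Cut on $N$ vertices in time $O(2^{0.58N})$.

## 6. Conclusions

Level $r$ of the scheme of Bomze and de Klerk attains every accuracy on the line (4). We have shown that any fixed accuracy below this line, achieved in time $O(n^a)$ with $a\ge2$, forces $a\ge\beta(r+3)/\kappa$, where $\kappa<1.93$. Thus, unless $\beta<2/3$, no algorithm can cut the exponent of the grid scheme to a third.

The factor $\kappa$ remains open. It enters the proof because an integer sum of several bits has more than one bit of entropy. We do not know whether a different reduction can remove it, or whether an algorithm can exploit a large gap to beat the exponent $\omega/(3\epsilon)$.

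## References

[1] Abboud, A., Lewi, K. and Williams, R. (2014), Losing Weight by Gaining Edges, *Proceedings of ESA 2014*.

[2] Bafna, M., Karthik C. S. and Minzer, D. (2025), Near Optimal Constant Inapproximability under ETH for Fundamental Problems in Parameterized Complexity, *Proceedings of STOC 2025*.

[3] Bomze, I.M. and de Klerk, E. (2002), Solving Standard Quadratic Optimization Problems via Linear, Semidefinite and Copositive Programming, *Journal of Global Optimization* 24, 163–185.

[4] Chalermsook, P., Cygan, M., Kortsarz, G., Laekhanukit, B., Manurangsi, P., Nanongkai, D. and Trevisan, L. (2017), From Gap-ETH to FPT-Inapproximability: Clique, Dominating Set, and More, *Proceedings of FOCS 2017*.

[5] Darling, R.W.R. and Norris, J.R. (2005), Structure of Large Random Hypergraphs, *Annals of Applied Probability* 15, 125–152.

[6] de Klerk, E., Laurent, M. and Parrilo, P.A. (2006), A PTAS for the Minimization of Polynomials of Fixed Degree over the Simplex, *Theoretical Computer Science* 361, 210–225.

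[7] de Klerk, E., Laurent, M. and Sun, Z. (2014), An Error Analysis for Polynomial Optimization over the Simplex Based on the Multivariate Hypergeometric Distribution, arXiv:1407.2108.

[8] Feige, U., Goldwasser, S., Lovász, L., Safra, S. and Szegedy, M. (1996), Interactive Proofs and the Hardness of Approximating Cliques, *Journal of the ACM* 43, 268–292.

[9] Gupta, R., Lin, B. and Zheng, X. (2026), Tight Lower Bound for Approximating Parametrized Maximum Likelihood Decoding under ETH, arXiv:2605.08797.

[10] Guruswami, V., Lin, B., Ren, X., Sun, Y. and Wu, K. (2024), Almost Optimal Time Lower Bound for Approximating Parameterized Clique, CSP, and More, under ETH, arXiv:2404.08870.

[11] Impagliazzo, R., Paturi, R. and Zane, F. (2001), Which Problems Have Strongly Exponential Complexity?, *Journal of Computer and System Sciences* 63, 512–530.

[12] Lin, B. (2021), Constant Approximating k-Clique is W[1]-Hard, *Proceedings of STOC 2021*.

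[13] Luby, M. (2002), LT Codes, *Proceedings of FOCS 2002*.

[14] Motzkin, T.S. and Straus, E.G. (1965), Maxima for Graphs and a New Proof of a Theorem of Turán, *Canadian Journal of Mathematics* 17, 533–540.

[15] Nešetřil, J. and Poljak, S. (1985), On the Complexity of the Subgraph Problem, *Commentationes Mathematicae Universitatis Carolinae* 26, 415–419.

[16] OpenAI (2026), An Upper Bound of 9/4 for the Matrix Multiplication Exponent, preprint, github.com/openai/math.

[17] Williams, R. (2005), A New Algorithm for Optimal 2-Constraint Satisfaction and Its Implications, *Theoretical Computer Science* 348, 357–365.
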